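# The Price of Cheap Remote Sensing for a Canadian Traveler on a Grid with Bypasses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Canadian Traveler Problem (CTP) with remote sensing, an agent may pay to learn whether a distant edge is blocked. Free sensing makes the agent clairvoyant. We ask how much is lost when sensing has a small price $c$. We study long trips on a square grid in which each street is blocked independently with a fixed probability and has a slow but safe bypass.

The answer depends on the direction of travel. Inside the cone of supercritical oriented percolation, the optimal loss per unit distance is $\Theta(c)$ for a constant sensing cost and $\Theta(c\log(1/c))$ for a cost proportional to distance. Outside the cone, and in particular along an axis, the loss is polynomially larger: $\Omega(c^{3/4})$ and $\Omega(c^{3/5})$, respectively. We also give power upper bounds there, with exponents that do not match.

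The main step is a query lower bound. For a target at large distance $n$ outside the cone, finding a path whose expected cost is within a factor $1+\varepsilon$ of optimal takes $\Omega(\varepsilon^{-1/3}n)$ expected edge queries. Always finding a shortest path takes $\Omega(n^{6/5})$.

## 1 Introduction

An agent that navigates with an unreliable map can spend effort on travel or on information. [Bnaya *et al.*, 2009] formalized this trade-off as *CTP with sensing*. They tested policies on planar maps with independent blockages, under a constant sensing cost and under a cost proportional to distance. They found that when sensing is very cheap, it was usually best to verify a shortest path completely before moving.

On a large map, cheap sensing is a less simple matter. Each small saving in travel may require inspecting a much wider region, so even a small price forces the agent to ignore most of the map. This suggests a question that does not seem to have been asked. *As the price $c$ tends to zero, how fast does the optimal cost per unit distance approach that of a clairvoyant?* If a bounded amount of sensing per step were enough to match the clairvoyant, the loss would be linear in $c$.

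In this paper we study the question on a square grid with a safe bypass beside every street. There is a cone of directions, possibly empty, in which a clairvoyant is asymptotically unaffected by the blockages. We prove the following bounds on the loss per unit distance.

| Direction | Constant cost | Distance cost |
|---|---|---|
| In the cone (supercritical case) | $\Theta(c)$ | $\Theta(c\log\frac1c)$ |
| Outside the cone, lower bound | $\Omega(c^{3/4})$ | $\Omega(c^{3/5})$ |
| Outside the cone, upper bound | $O(c^{1/3}\log\frac1c)$ | $O(c^{1/5}\log\frac1c)$ |

The axes lie outside the cone however rare the blockages are. The lower bounds apply to all adaptive policies, with unlimited computation.

The lower bound outside the cone rests on two observations. First, an algorithm that reads few edges learns little about distances, so it rarely finds a route much cheaper than average. Second, it cannot detect a slight increase in the blocking probability. Its routes therefore cost about as much as they would in a slightly worse world.

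## 2 The Canadian Traveler Problem on a grid

Fix $p\in(0,1)$, $M>1$ and $\alpha\ge0$. Neighboring vertices of $\mathbb Z^2$ are joined by a *street* of weight 1 and by a parallel *bypass* of weight $M$. Streets are blocked independently with probability $p$. Bypasses are never blocked; they are a local version of the default edge of [Bnaya *et al.*, 2009]. Let $\omega_e=1$ if street $e$ is blocked and $\omega_e=0$ otherwise. The cheapest move along $e$ costs $1+(M-1)\omega_e$, and the *cost* of a walk is the sum of these numbers.

Write $|x|$ for the $\ell_1$ norm and fix $u\in\mathbb R^2$ with $|u|=1$. The agent travels from $s=0$ to the lattice point $t$ nearest to $nu$, on the map $\{|x|\le 3Mn\}$. For the analysis we also sample the streets outside the map. Incident streets are seen for free. From $v$, any other street $e$ can be sensed at cost
$$SC(v,e)=c\cdot \mathrm{dist}(v,e)^\alpha ,$$
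where dist is the $\ell_1$ distance to the nearer endpoint. The constant cost is $\alpha=0$ and the distance cost is $\alpha=1$.

Let $T(x,y)$ be the least cost of a walk from $x$ to $y$, so that a clairvoyant pays $T(s,t)$. Let $OPT_n(c)$ be the least expected sum of travel and sensing costs. The *price of sensing* is
$$\Delta(c)=\frac{OPT_n(c)-E\,T(s,t)}{n}\qquad(n\to\infty,\ c\text{ fixed}).$$
Every bound we state for $\Delta$ holds for both the lower and the upper limit. The letters $C$ and $\kappa$ denote positive constants that depend only on $p,M,u,\alpha$ and may change from line to line.

To see why direction matters, consider an agent heading north-east. It has two forward streets at each vertex and mainly needs to avoid dead ends. An agent heading east pays extra for every sidestep, and the best side to choose depends on streets far ahead.

### 2.1 Related work

CTP is due to [Papadimitriou and Yannakakis, 1991]. It is PSPACE-complete, and with location-dependent sensing costs it is NP-hard even on disjoint paths [Fried *et al.*, 2013]. Grids with adversarial blockages are studied in [Bergé *et al.*, 2026]. Edge queries for path finding in general graphs are studied in [Haghtalab *et al.*, 2018; Karntikoon *et al.*, 2024]. In a supercritical percolated grid, $O(n)$ queries suffice to find *some* path between connected vertices at distance $n$ [Angel *et al.*, 2008].

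Closest to our query bounds is the work on nearly optimal paths in random binary trees [Karp and Pearl, 1983; Pemantle, 2009], where the search cost per level can diverge as $\varepsilon\to0$. Those proofs use the independence of subtrees, which a grid lacks. We know of no earlier polynomial lower bound of this kind for the grid.

For exact shortest paths, the variance bound $O(n/\log n)$ of [Benjamini *et al.*, 2003; Damron *et al.*, 2015] could be inserted in the last step of our Theorem 2. This would give $\Omega(n\log n)$ queries. Better variance bounds are known for rotationally invariant models [Basu *et al.*, 2026], which do not include the grid. Our proofs assume nothing about fluctuation exponents or curvature.

Several of our tools are borrowed. Lemma 1 adapts the hybrid argument of [O'Donnell *et al.*, 2005] to a real function that the algorithm need not determine. Comparing two nearby parameters goes back to [O'Donnell and Servedio, 2007], and we use it in the relative entropy form found in [Dewan and Muirhead, 2023]. Bounds of these two kinds were combined for monotone Boolean functions in [Benjamini *et al.*, 2005]. Averaging over translations comes from [Benjamini *et al.*, 2003], and local modification from [van den Berg and Kesten, 1993]. Algorithm 2 uses the rightmost-path exploration studied in [Sarkar and Sun, 2013].

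### 2.2 Known results that we use

**(F1)** There is a norm $\mu$, with $|x|\le\mu(x)\le M|x|$, such that $T(0,x)/\mu(x)\to1$ almost surely and in mean as $|x|\to\infty$ [Cox and Durrett, 1981]. Moreover, $E\,T(0,x)\le\mu(x)+C|x|^{1/2}\log|x|$ for $|x|\ge2$ [Alexander, 1997].

The *level* of $x$ is $x_1+x_2$. The *cluster* of $x$ is the set reachable from $x$ by east and north steps on unblocked streets. Let $r_k$ be the largest value of $x_1-x_2$ at level $k$ in the cluster of 0, or $-\infty$ if that level is not reached. Let $p^*\approx0.355$ be one minus the critical probability of oriented bond percolation.

**(F2)** [Durrett, 1984]
- If $p>p^*$, then $P(r_k>-\infty)$ decays exponentially in $k$.
- If $p\le p^*$, there is an edge speed $\nu\in[0,1)$, positive exactly when $p<p^*$, and $P(r_k>\nu'k)$ decays exponentially for each $\nu'>\nu$.
- If $p<p^*$, the cluster of 0 is infinite with positive probability, and on this event $r_k/k\to\nu$ almost surely. The probability that it is finite but reaches level $k$ decays exponentially.

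Define the *cone* $\mathcal K=\{x:\mu(x)=|x|\}$.

**(F3)** If $p>p^*$, then $\mathcal K=\{0\}$. Otherwise $\mathcal K=\{x:\big||x_1|-|x_2|\big|\le\nu|x|\}$ [Durrett and Liggett, 1981; Marchand, 2002], and $\mu$ is differentiable at every nonzero point of $\mathcal K$ [Auffinger and Damron, 2013].

**(F4)** Mark vertices independently, each with probability at most $\rho$. The maximum number of marks on a self-avoiding path from 0 with at most $m$ steps has expectation at most $Cm\sqrt\rho$, for $m\ge1$ [Martin, 2002].

Suppose instead that each mark is determined by the streets within distance $k\ge1$ of its vertex. Marks in one residue class of $\mathbb Z^2$ modulo $2k+3$ are then independent, so the expectation in (F4) is at most
$$Ck^2m\sqrt\rho. \tag{1}$$

## 3 Lower bounds on search

A *search* adaptively reads bits $\omega_e$ from a finite set, each at most once, and may use independent coins. Let $Q$ be the set of streets read. The *transcript* $\mathcal F$ consists of the coins and everything read. Given the transcript, the unread bits keep their original law. A *path search* outputs an $s$–$t$ walk all of whose streets it has read.

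### 3.1 How much a search can learn

Let $D_ef$ be the value of $f$ with $\omega_e=1$ minus its value with $\omega_e=0$.

**Lemma 1** *Let the bits be independent, with $P(\omega_e=1)=p_e$. Let $f$ depend on finitely many bits, with $|D_ef|\le b$ for all $e$. For every search,*
$$\mathrm{Var}\big(E[f\mid\mathcal F]\big)\le\frac b2\sum_e P(e\in Q)\,E|D_ef|.$$

**Proof:** Let $\tilde\omega$ be an independent copy of $\omega$. Obtain $\omega^k$ from $\omega$ by replacing the first $k$ bits read with the corresponding bits of $\tilde\omega$. If fewer than $k$ bits are read, replace them all. Let $\omega^*$ be the final configuration in this sequence.

Given the transcript of the first $k$ reads, $\omega^k$ has the original product law. In particular, $E[f(\omega)-f(\omega^*)\mid\mathcal F]=E[f\mid\mathcal F]-Ef$. Jensen's inequality and $Ef(\omega^*)^2=Ef(\omega)^2$ give
$$\mathrm{Var}\big(E[f\mid\mathcal F]\big)\le E\big(f(\omega)-f(\omega^*)\big)^2=2\sum_{k\ge1}E\Big[f(\omega)\big(f(\omega^{k-1})-f(\omega^k)\big)\Big].$$

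Condition on a transcript of $k-1$ reads after which the search reads $e$. Then
$$f(\omega^{k-1})-f(\omega^k)=(\omega_e-\tilde\omega_e)\,D_ef(\omega^{k-1}).$$
Also, $f(\omega)$ equals $\omega_eD_ef(\omega)$ plus a term that does not involve $\omega_e$. Averaging the $k$th product over $\omega_e$ and $\tilde\omega_e$ therefore gives
$$p_e(1-p_e)\,D_ef(\omega)\,D_ef(\omega^{k-1})\le\tfrac b4\,|D_ef(\omega^{k-1})|.$$
The conditional mean of the right side is $\frac b4E|D_ef|$. Finally, the probabilities that $e$ is the $k$th street read sum over $k$ to $P(e\in Q)$. □

### 3.2 Crossing times

For the rest of Section 3 assume $u\notin\mathcal K$. Choose a linear function $\ell$ with $\ell\le\mu$ and $\ell(u)=\mu(u)$. A lattice step changes $\ell$ by at most $M$. Since $\ell(u)\ge1$, some step increases $\ell$ by at least 1. We write $P_q$ and $E_q$ for blocking probability $q$, and put $p_1=(1+p)/2$. The objects $\mu$ and $\ell$ always refer to $p$.

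For $L\ge1$, the *crossing time* $Z_x$ is the least cost of a walk from $x$ that stays in $\{\ell\ge\ell(x)\}$ and stops on first reaching $\{\ell\ge\ell(x)+L\}$. Let $\gamma_x$ be an optimal walk. Here and for shortest paths, we break ties by a fixed order on step sequences. A straight walk gives $Z_x\le2ML$, so $\gamma_x$ is a self-avoiding path with at most $2ML$ steps.

Let $Z$ be a crossing time or a distance $T(x,y)$, with optimal path $\gamma$. Then $0\le D_eZ\le M-1$. If $D_eZ>0$ and $e$ is unblocked, then $e\in\gamma$. Since $D_eZ$ is independent of $\omega_e$, we have $(1-p_e)E\,D_eZ\le(M-1)P(e\in\gamma)$. Thus, whenever all $p_e\le p_1$, Lemma 1 gives
$$\mathrm{Var}\big(E[Z\mid\mathcal F]\big)\le C\sum_eP(e\in Q)\,P(e\in\gamma). \tag{2}$$

**Lemma 2** *There are $\eta,\kappa>0$ with the following property. Let $(Z,\Lambda)$ be either $(Z_0,L)$ or $(T(s,t),\ell(t))$, with $\Lambda$ sufficiently large. If $q\in[p,p_1]$ and $E_qZ\le(1+\eta/2)\Lambda$, then*
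$$\frac{d}{dq}E_qZ=\sum_eE_qD_eZ\ge\kappa\Lambda.$$

**Proof:** The equality is Russo's formula. We show that the optimal path can be improved locally in linearly many places.

*Fast unblocked segments are rare.* We first claim that $\ell(x)<|x|$ for every nonzero $x\in\mathcal K$. Suppose equality holds at such an $x$, say in the first quadrant. Both $\ell$ and $y\mapsto y_1+y_2$ support $\mu$ at $x$, so they coincide by (F3). Then $\mu(u)=u_1+u_2\le|u|$, contradicting $u\notin\mathcal K$.

If $p\le p^*$, compactness now gives $\eta\in(0,1)$ and $\nu'>\nu$ such that $\ell(y)\le(1-\eta)|y|$ whenever $\big||y_1|-|y_2|\big|\le\nu'|y|$. If $p>p^*$, take $\eta=1/2$.

Call a vertex *lucky* if it starts a path of $k$ unblocked streets whose displacement $y$ satisfies $|y|=k$ and $\ell(y)>(1-\eta)k$. By (F2), lattice symmetry and monotonicity in $q$, this has probability at most $\rho_k=Ce^{-\kappa k}$.

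*Many segments are wasteful.* Cut the optimal path into segments of $k$ steps and a shorter remainder. Call a segment *wasteful* if its cost exceeds the $\ell_1$ norm of its displacement. The difference is then at least $\delta=\min(M-1,2)$.

Let $W$ count the wasteful segments and $U$ the lucky vertices on the path. A segment that is not wasteful and does not start at a lucky vertex increases $\ell$ by at most $(1-\eta)k$. Hence
$$\Lambda\le(1-\eta)Z+Mk(W+U+1).$$
The hypothesis on $E_qZ$ gives $Mk\,E_q(W+U+1)\ge\eta\Lambda/2$. The path has at most $2M\Lambda$ steps, so (1) gives $E_qU\le Ck^2\Lambda\sqrt{\rho_k}$. Fix $k$ so large that this bound is at most $\eta\Lambda/(8Mk)$. For large $\Lambda$ we obtain $E_qW\ge\eta\Lambda/(4Mk)$.

*Wasteful segments can be improved.* Let $S_v$ be the set of streets with both endpoints within distance $k$ of $v$. Let $G_v$ be the decrease in $Z$ when all of $S_v$ is unblocked.

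If a wasteful segment starts at $v$, then $G_v\ge\delta$. Indeed, replace the segment by a path with the fewest possible steps, taking the steps that increase $\ell$ first. On the replacement, $\ell$ is at least the smaller of its two endpoint values. So in the crossing problem the new walk is admissible, once it is cut at its first arrival at the far side. It follows that $\sum_vG_v\ge\delta W$.

Now unblock the streets of $S_v$ one at a time. The expected decrease due to $e$ is at most the mean of $D_eZ$ conditioned on the earlier streets being unblocked. Therefore
$$E_qG_v\le(1-p_1)^{-|S_v|}\sum_{e\in S_v}E_qD_eZ.$$
Each street belongs to boundedly many sets $S_v$, so summing over $v$ completes the proof. □

**Lemma 3** *There is $\sigma>0$ such that $E_qZ_0\ge\big(1+\sigma(q-p)\big)L$ for all sufficiently large $L$ and all $q\in[p,p_1]$.*

**Proof:** First let $q=p$. Put $x_0=0$ and let $x_{i+1}$ be the endpoint of $\gamma_{x_i}$. The first $i$ crossings are determined by streets with an endpoint in $\{\ell<\ell(x_i)\}$. The next is determined by streets with both endpoints in $\{\ell\ge\ell(x_i)\}$. So the $Z_{x_i}$ are independent copies of $Z_0$.

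Since $\mu(x_k)\ge\ell(x_k)\ge kL$, (F1) gives
$$\sum_{i<k}Z_{x_i}\ge T(0,x_k)\ge(1-o(1))kL\quad\text{almost surely}.$$
Hence $E_pZ_0\ge L$.

The mean $E_qZ_0$ is nondecreasing in $q$. Either it exceeds $(1+\eta/2)L$, or Lemma 2 applies throughout $[p,q]$. In both cases the claim holds with $\sigma=\min(\kappa,\eta/2)$. □

### 3.3 Nearly shortest paths

We apply these lemmas in each of many parallel slabs. The search chooses adaptively where to enter a slab. We handle this by summing (2) over all possible starting points at once.

**Theorem 1** *Let $u\notin\mathcal K$. There is $\kappa>0$ such that the following holds for every $w\ge1$ and all $n\ge n_0(w)$. Every path search with $E|Q|\le wn$ outputs a walk of expected cost at least $(\mu(u)+\kappa w^{-3})\,n$.*

**Proof:** *Parameters.* We will choose an integer $H\ge M$ and a large $L$. Put
$$h=3MH,\qquad B=(6+24M^2)\,wL,\qquad \lambda=\frac{\lambda_0}{\sqrt B},\qquad q=p+\lambda,\qquad g=\frac{\sigma\lambda L}4 .$$
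Here $\lambda_0>0$ is a constant so small that $q\le p_1$ and $5\lambda_0^2/(q(1-q))\le1/100$. Lemma 3 gives
$$E_pZ_0\ge L,\qquad E_qZ_0\ge L+4g. \tag{3}$$

Let $C_0$ be the constant in (2). We require
$$\frac{C_0B}{H}\le\frac{g^2}{100},\qquad h\le\frac g{10},\qquad h+M\le L. \tag{4}$$
Note that $g^2$ is a constant multiple of $L/w$. Thus $L$ cancels in the first condition, which holds for $H=\lceil C_1w^2\rceil$ with $C_1$ large. The other two then hold for $L=C_2w^5$ with $C_2$ large. With these choices, $g/L$ is a positive constant times $w^{-3}$.

*Slabs.* For an offset $\theta\in[0,L)$, put $z_j=\theta+jL$. Let $J=\lfloor\ell(t)/L\rfloor-1$. For large $n$ we have $J\ge n/(2L)$.

For $0\le j<J$, stop the output walk when it first reaches $\{\ell\ge z_{j+1}\}$, and take the longest final portion that stays in $\{\ell\ge z_j\}$. Let $X_j$ be the cost of this portion and $y_j$ its first vertex. Then $z_j\le\ell(y_j)<z_j+M$. The portions use disjoint sets of steps, so the whole walk costs at least $\sum_jX_j$.

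Let $A_j=\{x\in\mathbb Z^2:z_j-h\le\ell(x)\le z_j\}$. Let $R_j$ be the set of streets with both endpoints in $\{z_j-h\le\ell\le z_{j+1}+M\}$. For $x\in A_j$, both $Z_x$ and $\gamma_x$ depend only on $R_j$.

*Loads.* Define
$$\beta_j(e)=\mathbf 1\{e\in R_j\}+\frac1H\sum_{x\in A_j}\big(P_p(e\in\gamma_x)+P_q(e\in\gamma_x)\big),\qquad Y_j=\sum_{e\in Q}\beta_j(e).$$
We call $Y_j$ the *load* of slab $j$.

A street lies in at most three sets $R_j$. For uniformly random $\theta$, the expected number of sets $A_j$ containing a given vertex is at most $h/L$. By translation invariance, $\sum_{x\in\mathbb Z^2}P_r(e\in\gamma_x)\le2ML$ for $r\in\{p,q\}$. So the average over $\theta$ of $\sum_j\beta_j(e)$ is at most $3+12M^2$. The search does not depend on $\theta$, so we can fix an offset with
$$\frac1J\sum_jE\,Y_j\le\frac{(3+12M^2)\,wn}{J}\le B. \tag{5}$$

*The search rarely beats the mean crossing time.* Choose perpendicular unit steps $a,a'$ with $\ell(a)\ge1$ and $\ell(a')\ge0$. Consider the $H^2$ vertices
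$$x=y_j-ia-i'a',\qquad \lceil M\rceil\le i<\lceil M\rceil+H,\quad 0\le i'<H.$$
They lie in $A_j$. Each is joined to $y_j$ by a path of at most $3H$ steps along which $\ell$ does not decrease. Following this path and then the $j$th portion shows that $Z_x\le X_j+h$, whatever the unread bits are. So at least $H^2$ vertices $x\in A_j$ satisfy $E[Z_x\mid\mathcal F]\le X_j+h$.

For $r\in\{p,q\}$, let $P_{j,r}$ block the streets of $R_j$ with probability $r$ and all others with probability $p$. Under this law, each $Z_x$ with $x\in A_j$ has mean $E_rZ_0$. Therefore, by (2),
$$H^2\,E_{j,r}(E_rZ_0-h-X_j)_+^2\le\sum_{x\in A_j}\mathrm{Var}_{j,r}\big(E_{j,r}[Z_x\mid\mathcal F]\big)\le C_0H\,E_{j,r}Y_j. \tag{6}$$
The same proof covers a search that may abort, if the expectation on the left is restricted to runs that finish.

Taking $r=p$ and using (3), (4), (5) and Cauchy–Schwarz, we get
$$\frac1J\sum_jE(L-h-X_j)_+\le\sqrt{C_0B/H}\le\frac g{10}. \tag{7}$$

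*The search cannot tell $p$ from $q$.* Fix $j$, and abort the search just before $Y_j$ would exceed $10B$. Let $\mathcal E_j$ be the event that this search finishes with $X_j\le L+2g$. On $\mathcal E_j$, (3) and (4) give $E_qZ_0-h-X_j\ge g$. Applying (6) with $r=q$ yields
$$P_{j,q}(\mathcal E_j)\le\frac{10\,C_0B}{Hg^2}\le\frac1{10}.$$

The aborting search reads at most $10B$ streets of $R_j$. By the chain rule, the relative entropy of its transcript law under $P$ with respect to its law under $P_{j,q}$ is at most $10B\lambda^2/(q(1-q))$. By Pinsker's inequality and the choice of $\lambda_0$, the two laws are within $1/10$ in total variation. Hence $P(\mathcal E_j)\le2/10$.

For the original search, (5) and Markov's inequality now give
$$\frac1J\sum_jP(X_j\le L+2g)\le\frac2{10}+\frac1J\sum_jP(Y_j>10B)\le\frac3{10}. \tag{8}$$

*Conclusion.* In every outcome,
$$X_j\ge L-h-(L-h-X_j)_++2g\,\mathbf 1\{X_j>L+2g\}.$$
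By (4), (7) and (8), the average of $EX_j$ over $j$ is at least $L-0.1g-0.1g+1.4g\ge L+g$. The expected cost of the walk is thus at least
$$J(L+g)=(1+g/L)\big(\mu(u)\,n-O(L)\big).$$
Since $L$ does not depend on $n$, the theorem follows. □

In particular, for fixed small $\varepsilon$ and large $n$, achieving expected cost $(1+\varepsilon)E\,T(s,t)$ requires $\Omega(\varepsilon^{-1/3}n)$ expected reads.

### 3.4 Exactly shortest paths

**Theorem 2** *Let $u\notin\mathcal K$. For large $n$, every path search that always outputs a shortest $s$–$t$ path has $E|Q|\ge\kappa n^{6/5}$.*

**Proof:** Put $N=E|Q|$ and $T=T(s,t)$. For $y\in\{0,\dots,H-1\}^2$, let $T_y=T(s+y,t+y)$. The transcript determines $T$, and $|T-T_y|\le4MH$. Hence
$$\mathrm{Var}\,T\le2\,\mathrm{Var}\big(E[T_y\mid\mathcal F]\big)+CH^2.$$

A shortest path has at most $CH$ streets touching a given $H\times H$ box, because the portion between its first and last visits costs at most $2MH$. By translation invariance, the probability that a given street lies on the optimal path for $T_y$, averaged over $y$, is at most $C/H$. Averaging (2) over $y$ and taking $H=\lceil N^{1/3}\rceil$ gives
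$$\mathrm{Var}\,T\le CN/H+CH^2\le CN^{2/3}.$$

Let $S=\sum_{e\in Q}(\omega_e-p)$. This is a stopped martingale, so $ES=0$ and $ES^2=p(1-p)N$. Given the transcript, $T$ is known and each unread bit has mean $p$. Thus
$$p(1-p)\sum_eE\,D_eT=\sum_eE\big[T(\omega_e-p)\big]=E[TS]\le\sqrt{\mathrm{Var}\,T\cdot ES^2}\le CN^{5/6}.$$
By (F1), Lemma 2 applies with $q=p$, so the left side is at least $\kappa n$. □

The *always sense* policy of [Bnaya *et al.*, 2009] needs many more reads than this. It senses until the optimistic distance, in which unread streets count as unblocked, equals $T(s,t)$. Say $t$ is in the first quadrant, and translate a monotone $s$–$t$ path by $i(1,-1)$ for $0\le i\le\kappa n$. The translates are disjoint, and the $i$th must contain at least $(T(s,t)-|t|-4Mi)/(M-1)$ streets known to be blocked. For $u\notin\mathcal K$ this forces $\Omega(n^2)$ expected reads. So for every fixed $c>0$, the cost of that policy per unit distance is unbounded.

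## 4 Sensing policies

We now return to the traveling agent and bound $\Delta(c)$.

### 4.1 Directions outside the cone

For the upper bound, the agent divides the trip into stages and solves each exactly.

**Algorithm 1** Waypoint policy with stage length $L$

```
let y_i be the lattice point nearest to iLu, for 0 <= i <= n/L
for each pair y_i, y_(i+1)
    from y_i, sense all streets within distance M|y_(i+1) - y_i|
    follow a shortest path to y_(i+1)
endfor
walk to t in the fewest steps
```

**Theorem 3** *Let $u\notin\mathcal K$. For all sufficiently small $c$,*
$$\kappa\,c^{3/(4+\alpha)}\le\Delta(c)\le C\,c^{1/(3+2\alpha)}\log(1/c).$$

**Proof:** *Upper bound.* In Algorithm 1, the sensed region contains every shortest path of the stage. By (F1), a stage has expected travel cost at most $\mu(u)L+C\sqrt L\log L$. Its sensing cost is at most $CcL^{2+\alpha}$. Hence
$$\Delta(c)\le C\big(L^{-1/2}\log L+cL^{1+\alpha}\big).$$
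Take $L=c^{-2/(3+2\alpha)}$.

*Lower bound.* Since $OPT_n(c)\le M|t|$, it suffices to consider policies with at most $Cn$ expected moves. Such a policy defines a path search: read the streets sensed locally or remotely, and output the agent's walk. The cost of that walk is at most the travel cost.

Put $r=c^{-1/(4+\alpha)}$. Suppose the expected sensing cost is at least $cr^{1+\alpha}n=r^{-3}n$. Then the bound follows, because travel costs at least $T(s,t)$.

Otherwise, the expected number of sensing actions at distance greater than $r$ is at most $rn$. Every other street read is within distance $r$ of the walk. There are at most $Cr^2$ such streets initially, and each move adds at most $Cr$. So $E|Q|\le Crn$ for large $n$. By Theorem 1, the expected travel cost is at least $(\mu(u)+\kappa r^{-3})n$. □

### 4.2 Directions inside the cone

Let $p<p^*$ and $u\in\mathcal K$, so that $\mu(u)=1$. By symmetry assume that $u$ is in the first quadrant. By (F3), $u$ is a convex combination of $u^+=(\frac{1+\nu}2,\frac{1-\nu}2)$ and its mirror image in the diagonal. We split the trip at a fixed lattice point into two legs in these directions. It suffices to describe a leg from 0 to the lattice point nearest to $mu^+$.

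Consider the directed graph of east and north steps on unblocked streets. Add all north steps on the axis $x_1=0$, using bypasses where necessary. Run a depth-first search (DFS) from 0 in this graph, trying east before north. Let $\pi^k$ be its stack when it first reaches level $k$, and let $\pi^k(i)$ be the vertex of $\pi^k$ at level $i$. The agent stays $R$ levels behind the search.

**Algorithm 2** Trailing policy with lag $R$

```
for k = 0, ..., m-1
    continue the DFS, sensing streets as needed, until it reaches level k+1
    walk in the fewest steps to the stack vertex at level max(k+1-R, 0)
endfor
walk in the fewest steps to the end of the leg
```

Each step uses the street if it is unblocked and the bypass otherwise.

**Lemma 4** *Let $p<p^*$ and fix an integer $R\ge1$. As $m\to\infty$, the expected total cost of Algorithm 2 is at most $\big(1+Ce^{-\kappa R}+CcR^\alpha+o(1)\big)m$.*

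**Proof:** *The limiting path.* Order paths lexicographically, with east before north. Then $\pi^k$ is the first path to level $k$. Let $\pi$ be the first infinite path, which exists because the axis is an infinite path. No path to level $k$ passes east of $\pi^k$: otherwise, splicing the two at their preceding common vertex would give an earlier path. Likewise, no infinite path passes east of $\pi$.

By (F2) and ergodicity, there is almost surely a lowest vertex $y$ on the nonnegative vertical axis whose cluster is infinite. The clusters of the axis vertices below $y$ die out. A path from a higher axis vertex can pass east of an infinite path from $y$ only by meeting it. So for large $k$, $\pi^k(k)$ is the eastmost vertex at level $k$ in the cluster of $y$. By (F2), $\pi^k(k)=ku^++o(k)$ almost surely.

An infinite unblocked path almost surely leaves the axis, so $\pi$ has only finitely many axis steps. By bounded convergence, these steps and the final walk of the algorithm contribute $o(m)$ to the expected cost.

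*Dead ends.* Let $b_k$ be the last vertex of the common initial part of $\pi^k$ and $\pi$, and write its level as $k-d_k$. Suppose $d_k\ge1$. Then $\pi^k$ leaves $b_k$ to the east. The cluster of that east neighbor is finite, since otherwise $\pi$ would enter it, and it spans at least $d_k$ levels.

For $j\ge1$, mark a vertex if the cluster of its east neighbor spans exactly $j$ levels. This mark is determined within distance $j+1$, and by (F2) it has probability at most $Ce^{-\kappa j}$. For fixed $i\ge1$, different $k$ with $d_k=i$ have different vertices $b_k$ on $\pi$. Applying (1) to the first $m$ steps of $\pi$ and summing over $j\ge i$ gives
$$E\,\#\{k\le m:d_k=i\}\le Cme^{-\kappa i}. \tag{9}$$
This bound also holds trivially for $i=0$.

*Sensing.* During iteration $k$, the DFS does not retreat past $b_k$, since $b_k$ leads to level $k+1$. It therefore examines only streets leaving vertices north-east of $b_k$ at levels up to $k$. There are at most $C(d_k+1)^2$ of these, all within distance $R+2d_k$ of the agent. By (9), the expected total sensing cost is at most $CcR^\alpha m$.

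*Travel.* If $d_k,d_{k+1}\le R$, then in iteration $k$ the agent stays put or takes the next step of $\pi$. This costs at most 1 unless it is an axis step.

In general, the agent starts iteration $k$ within distance $2d_k$ of $\pi((k-R)_+)$. So the walk in that iteration costs at most $M(1+2d_k+2d_{k+1})$. By (9), the iterations with $\max(d_k,d_{k+1})>R$ have expected total travel cost at most $Cme^{-\kappa R}$. □

**Theorem 4** *Let $p<p^*$ and $u\in\mathcal K$. Then $\Delta(c)=\Theta\big(c\log^\alpha(1/c)\big)$ as $c\to0$.*

**Proof:** The upper bound follows from Lemma 4, applied to both legs with $R=\lceil C\log(1/c)\rceil$.

For the lower bound, take any policy and an integer $R\ge1$. For $0\le k<|t|-R$, consider the moment when the agent first reaches level $k$, at a vertex $v_k$. Call $k$ *prepared* if the agent has already sensed some street between levels $k+R$ and $k+R+1$. That action was made from distance at least $R$, and different $k$ use different streets. So each prepared $k$ accounts for a sensing cost of at least $cR^\alpha$.

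Suppose $k$ is not prepared. Then the $2R+2$ streets leading east or north from the vertices $v_k+(i,R-i)$, $0\le i\le R$, are unseen. With conditional probability $p^{2R+2}$ they are all blocked. In that case, one of the next $R+1$ moves uses a bypass or decreases the level.

The cost of such a move exceeds its gain in level by at least $\delta=\min(M-1,2)$, and no move costs less than its gain. Each move is charged in this way by at most $R+1$ values of $k$. Since $\mu(u)=1$, we conclude that
$$\Delta(c)\ge\min\Big(cR^\alpha,\ \frac{\delta\,p^{2R+2}}{R+1}\Big).$$
Take $R=\lfloor\log(1/c)/(4\log(1/p))\rfloor$. Then $p^{2R}\ge\sqrt c$, so for small $c$ the first term is the minimum. □

## 5 Discussion and future work

On the grid with bypasses, cheap sensing has two regimes. Inside the supercritical cone, the agent only has to avoid dead ends, and a trailing depth-first search attains the optimal order of loss. Outside the cone, no bounded amount of sensing per step matches the clairvoyant, and the loss lies between two fractional powers of $c$. Theorems 3 and 4 cover every $p$ and every direction, except the diagonals at $p=p^*$.

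We have not determined the exponent outside the cone. For the constant cost it lies between $1/3$ and $3/4$, if it exists. Equivalently, one would like to know how many queries per step are needed for accuracy $\varepsilon$. Theorem 1 and Algorithm 1 place this number between $\varepsilon^{-1/3}$ and $\varepsilon^{-2}\log^2(1/\varepsilon)$, up to constants.

The bypass weight $M$ may be arbitrarily large, but our constants depend on it. Grids without bypasses remain open, as do the Delaunay maps of [Bnaya *et al.*, 2009]. In the latter the geometry is itself random and known to the agent for free, so the translation averaging in Theorem 1 would need a substitute.

## References

[Alexander, 1997] K. S. Alexander. Approximation of subadditive functions and convergence rates in limiting-shape results. *Ann. Probab.*, 25, 1997.

[Angel *et al.*, 2008] O. Angel, I. Benjamini, E. Ofek, and U. Wieder. Routing complexity of faulty networks. *Random Structures & Algorithms*, 32, 2008.

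[Auffinger and Damron, 2013] A. Auffinger and M. Damron. Differentiability at the edge of the percolation cone and related results in first-passage percolation. *Probab. Theory Related Fields*, 156, 2013.

[Basu *et al.*, 2026] R. Basu, V. Sidoravicius, and A. Sly. Rotationally invariant first passage percolation: Breaking the $n/\log n$ variance barrier. arXiv:2604.01214, 2026.

[Benjamini *et al.*, 2003] I. Benjamini, G. Kalai, and O. Schramm. First passage percolation has sublinear distance variance. *Ann. Probab.*, 31, 2003.

[Benjamini *et al.*, 2005] I. Benjamini, O. Schramm, and D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. In *STOC*, 2005.

[Bergé *et al.*, 2026] P. Bergé, V. Chernyshev, M. Marin, A. Pyrko, and L. Salaün. Tight asymptotic competitive ratio for the Canadian Traveller Problem on unit-weighted grids. arXiv:2610.13712, 2026.

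[Bnaya *et al.*, 2009] Z. Bnaya, A. Felner, and S. E. Shimony. Canadian traveler problem with remote sensing. In *IJCAI*, 2009.

[Cox and Durrett, 1981] J. T. Cox and R. Durrett. Some limit theorems for percolation processes with necessary and sufficient conditions. *Ann. Probab.*, 9, 1981.

[Damron *et al.*, 2015] M. Damron, J. Hanson, and P. Sosoe. Sublinear variance in first-passage percolation for general distributions. *Probab. Theory Related Fields*, 163, 2015.

[Dewan and Muirhead, 2023] V. Dewan and S. Muirhead. Upper bounds on the one-arm exponent for dependent percolation models. *Probab. Theory Related Fields*, 185, 2023.

[Durrett, 1984] R. Durrett. Oriented percolation in two dimensions. *Ann. Probab.*, 12, 1984.

[Durrett and Liggett, 1981] R. Durrett and T. M. Liggett. The shape of the limit set in Richardson's growth model. *Ann. Probab.*, 9, 1981.

[Fried *et al.*, 2013] D. Fried, S. E. Shimony, A. Benbassat, and C. Wenner. Complexity of Canadian traveler problem variants. *Theoretical Computer Science*, 487, 2013.

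[Haghtalab *et al.*, 2018] N. Haghtalab, S. Mackenzie, A. Procaccia, O. Salzman, and S. Srinivasa. The provable virtue of laziness in motion planning. In *ICAPS*, 2018.

[Karntikoon *et al.*, 2024] K. Karntikoon, Y. Shen, S. Gollapudi, K. Kollias, A. Schild, and A. Sinop. First passage percolation with queried hints. arXiv:2403.10640, 2024.

[Karp and Pearl, 1983] R. M. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 21, 1983.

[Marchand, 2002] R. Marchand. Strict inequalities for the time constant in first passage percolation. *Ann. Appl. Probab.*, 12, 2002.

[Martin, 2002] J. B. Martin. Linear growth for greedy lattice animals. *Stochastic Process. Appl.*, 98, 2002.

[O'Donnell and Servedio, 2007] R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 37, 2007.

[O'Donnell *et al.*, 2005] R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. In *FOCS*, 2005.

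[Papadimitriou and Yannakakis, 1991] C. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science*, 84, 1991.

[Pemantle, 2009] R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Ann. Appl. Probab.*, 19, 2009.

[Sarkar and Sun, 2013] A. Sarkar and R. Sun. Brownian web in the scaling limit of supercritical oriented percolation in dimension 1+1. *Electron. J. Probab.*, 18, 2013.

[van den Berg and Kesten, 1993] J. van den Berg and H. Kesten. Inequalities for the time constant in first-passage percolation. *Ann. Appl. Probab.*, 3, 1993.
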